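# Particle Histories That Never Coalesce: Ancestor Selection for Sequential Kernel Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential kernel herding (SKH) optimizes the positions of the particles in a filter, but leaves their ancestors to chance, and so its particle histories collapse onto a single path. In this paper, we ask whether this collapse can be prevented by choosing the ancestors differently, without changing the particles, their weights, or the distribution of any one history. We show that it can. If the one-step density of the model varies by a factor of at most $n$, an online rule with linear cost keeps $N/n$ of the $N$ lineages distinct forever. For every function of the whole path and every horizon, its variance is at most $n/(1-n/N)$ times that of $N$ independent backward simulations. The number $N/n$ cannot be increased, and the variance factor cannot be brought below $n$. We then construct a kernel on histories with which the choice of ancestors contributes an error of only $O(N^{-1}\log^{3/2}N)$ to each smoothing marginal, uniformly in time.

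## 1 Introduction

We consider a state-space model with transition density $p(x_{t+1}|x_t)$ and likelihoods $o_t(x_t):=p(y_t|x_t)$. A particle filter gives each new particle a parent, and the resulting histories approximate the joint posterior $r_T:=p(x_{1:T}|y_{1:T})$. This approximation is convenient, since any statistic that can be updated along a path is carried by the particles at almost no cost. However, it degenerates. Under strong mixing, all histories merge within $O(N\log N)$ generations (Jacob et al., 2015), and the rescaled genealogy converges to Kingman's coalescent (Koskela et al., 2024).

The usual remedies give up some of this convenience. Backward simulation (Godsill et al., 2004; Douc et al., 2011) requires a new backward pass for each horizon. Forward-only smoothers (Del Moral et al., 2010) and PaRIS (Olsson and Westerborn, 2017) are designed for additive functionals and average over several parents. PaRIS is stable with two backward draws per particle and degenerates with one; see also the support condition of Dau and Chopin (2023). Fixed-lag methods (Duffield and Singh, 2022) introduce a bias. Independent small filters (Vergé et al., 2015) keep separate lineages, but have the bias of a small filter.

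Lacoste-Julien, Lindsten and Bach (2015) replaced the sampling step of the filter by Frank-Wolfe quadrature. Their kernel sees only the current state. Histories are recovered by recording the mixture component from which each point came, and the design of a kernel on histories was left open. Since positions in SKH are selected without reference to parents, the parents are a separate decision. We ask how good the histories can be when this decision is also designed, each particle receiving one parent, at birth and for good.

**Contributions.** We give an ancestor rule that applies to SKH and to the bootstrap filter alike, and prove that it removes path degeneracy (Theorem 3) with sharp constants (Theorem 4). In particular, one backward draw per particle is enough for stability if the draws are coupled across time, and the guarantee then covers all path functionals. We next give a kernel on histories which, for smooth and strongly mixing models, transfers the quadrature accuracy of the filter to every smoothing marginal, down to $N^{-1}\log^{3/2}N$ (Theorems 7 and 8). Quasi-Monte Carlo smoothers were analyzed for a fixed horizon by Gerber and Chopin (2017); we know of no earlier genealogical smoother with a time-uniform rate faster than $N^{-1/2}$. All proofs are in the supplementary material.

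## 2 Particle histories and ancestor rules

### 2.1 The filter and its backward law

At time $t$, the filter approximates a distribution $\tilde p_t$ by $\hat p_t=\sum_{i=1}^N w_t^i\delta_{x_t^i}$, by sampling or by quadrature. It then sets
$$\omega_t^i\propto w_t^i\,o_t(x_t^i),\qquad \tilde p_{t+1}=\sum_i\omega_t^i\,p(\cdot|x_t^i),$$
where $\sum_i\omega_t^i=1$ and $\tilde p_1=p(x_1)$. These steps do not use the histories. Unless stated otherwise, we condition on the whole run of the filter, so that $\mathbb E$ and the variance $\mathbb V$ refer only to the choice of ancestors.

Let $[N]:=\{1,\dots,N\}$. The backward matrices are
$$B_t(j,i):=\frac{\omega_t^i\,p(x_{t+1}^j|x_t^i)}{\tilde p_{t+1}(x_{t+1}^j)} .$$
We denote by $Q_T$ the law of the path obtained by drawing an index from $\omega_T$ and moving backward with $B_{T-1},\dots,B_1$. This is the distribution sampled by backward simulation.

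An *ancestor rule* produces random maps $a_t:[N]\to[N]$, where $a_t(j)$ is the parent of particle $j$ of generation $t+1$. The rule is *online* if $a_t$ is chosen using only the output of the filter up to time $t+1$, and is never revised. At horizon $T$, the *line* of $j$ is given by $I_T^j=j$ and $I_t^j=a_t(I_{t+1}^j)$. Its *history* is $X^j:=(x_t^{I_t^j})_{t\le T}$, and the genealogical estimate of $r_TF$ is
$$\hat r_TF:=\sum_j\omega_T^jF(X^j).$$
We call a rule *exact* if every line is a Markov chain with transitions $B_{T-1},\dots,B_1$. In this case $\mathbb E[\hat r_TF]=Q_TF$ for all $F$.

In Sections 2 and 3 we suppose that, for an integer $n\ge2$, numbers $c_t^j>0$ are available such that
$$c_t^j\le\omega_t^i\,p(x_{t+1}^j|x_t^i)\le n\,c_t^j\qquad\text{for all }t,i,j.\tag{1}$$
With equal weights $w_t^i$, as in kernel herding and the bootstrap filter, this follows from the usual strong mixing bounds $0<p_-\le p\le p_+$ and $0<o_-\le o_t\le o_+$. It suffices to take $c_t^j=p_-\min_i\omega_t^i$ and $n\ge p_+o_+/(p_-o_-)$.

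### 2.2 Tracking the mixture component

SKH selects its particles among independent search points drawn from $\tilde p_{t+1}$, looking only at their positions. Given these positions, the mixture components that produced them are independent, with laws given by Bayes' rule. Recording the component therefore amounts to drawing the parents $a_t(j)\sim B_t(j,\cdot)$ independently, except that copies of one search point share a parent. We call this the *tracking rule*. It also describes the bootstrap filter with multinomial resampling. It is exact, but it degenerates however small the quadrature error is.

**Proposition 1 (Collapse of tracked histories).** *Assume (1). Let $v_s(h)$ be the variance of $h$ under the uniform distribution on the particles of generation $s$. For the tracking rule and $s<T$,*
$$\mathbb V\big[\hat r_T\,h(x_s)\big]\ge\frac{v_s(h)}{n}\Big[1-\Big(1-\frac1{nN}\Big)^{T-s}\Big].$$

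## 3 Ancestor selection without coalescence

We split each generation into $K=N/n$ *islands* of size $n$, and require each particle to find its parent in the island with the same label. Lines in different islands can then never meet. The difficulty is to respect the law $B_t(j,\cdot)$ when only $n$ candidates are available, since resampling among them in proportion to their weights would be biased.

### 3.1 Exact sampling from $n$ candidates

Let $m:=n-1$. By (1), we can write $B_t(j,i)\propto1+m\alpha(i)$, where
$$\alpha(i)=\alpha_t^j(i):=\frac1m\Big(\frac{\omega_t^i\,p(x_{t+1}^j|x_t^i)}{c_t^j}-1\Big)\in[0,1].$$

> **Algorithm 1: Pick$(\alpha,S)$, for $S\subset[N]$ of size $n$**
>
> 1. Generate $Z_0,\dots,Z_m\in S$ in turn. If $d$ distinct values have appeared so far, then with probability $d/N$ repeat one of them, chosen uniformly. Otherwise take a uniformly chosen unused element of $S$.
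> 2. For $l=1,\dots,m$, mark position $l$ with probability $\alpha(Z_l)$, independently. If there is no mark, return $Z_0$.
> 3. Repeat the following until a value is returned.
>    - (a) With probability $1/2$, return the first marked $Z_l$ of step 2.
>    - (b) Draw $m$ fresh uniform elements of $[N]$ and mark them in the same way. Draw $\ell$ uniformly in $\{0,\dots,m-1\}$. If the fresh sequence has a mark, and its first mark is at a position larger than $\ell$, return $Z_0$.

**Lemma 2.** *Pick always returns an element of $S$, and evaluates $\alpha$ at most $2m$ times on average. If $S$ is a uniformly random $n$-subset of $[N]$, the output has law proportional to $1+m\alpha$.*

Step 3 avoids computing a normalization constant. It is a Bernoulli factory (Keane and O'Brien, 1994), with a loop of the two-coin type (Gonçalves et al., 2017). Which laws can be obtained by selecting one of several independent candidates is a classical question in auction theory (Border, 1991).

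### 3.2 The island rule

> **Algorithm 2: Island rule, for $N=nK$ with $K\ge2$**
>
> For $t=1,2,\dots$:
>
> 1. Run step $t$ of the filter, unchanged.
> 2. Draw a fresh uniformly random partition $(S_t^1,\dots,S_t^K)$ of $[N]$ into sets of size $n$.
> 3. If $t>1$, then for each $k$ and each $j\in S_t^k$, set $a_{t-1}(j)=\mathrm{Pick}(\alpha_{t-1}^j,S_{t-1}^k)$, using independent randomness in each call.

The rule is related to the block measures of Grimmett and Holmes (2019), which prevent coalescence in a Markov chain by mapping blocks to blocks. Their blocks are fixed, which imposes a lumpability condition on the chain. Redrawing the blocks at each step is what allows arbitrary matrices satisfying (1). It also makes $a_{t-1}$ and $a_t$ dependent given the positions, so the rule lies outside the setting of Koskela et al. (2024).

### 3.3 Convergence theory

**Theorem 3 (No path degeneracy).** *Under (1), the island rule is online and has the following properties.*

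1. *It is exact.*
2. *At every horizon $T$, the particles have at least $K=N/n$ distinct ancestors in generation 1.*
3. *For every $T$ and every function $F$ of $x_{1:T}$,*
$$\mathbb V[\hat r_TF]\le\frac{nK}{K-1}\sum_j(\omega_T^j)^2\,\mathbb V[F(X^j)]\le 2n\Big(\max_j\omega_T^j\Big)\mathbb V_{Q_T}[F].\tag{2}$$
4. *Each step uses at most $2(n-1)N$ evaluations of the transition density on average, and no additional evaluation of the likelihood.*

The sum in (2) is exactly the variance obtained by stopping at time $T$ and running an independent backward simulation from each particle. No regularity or additivity of $F$ is needed, and the factor does not depend on $T$.

**Theorem 4 (Optimality).** *Let $N=nK$ with $n,K\ge2$. For each $T$, there is a model and a filter with zero quadrature error, satisfying (1), for which the following holds. For any exact rules, online or not, as $T\to\infty$:*

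1. *the probability of having more than $K$ distinct ancestors in generation 1 tends to zero;*
2. *there are functions $F_T$ with values $\pm1$ such that $\mathbb V[\hat r_TF_T]\ge n/N-o(1)$, whereas $\sum_j(\omega_T^j)^2\,\mathbb V[F_T(X^j)]\le1/N$.*

For the bootstrap filter, Theorem 3 has two consequences once we also average over the filter. First, the usual estimate of the unnormalized path measure remains unbiased, because its conditional mean is unchanged. Second, under the strong mixing bounds above, the time-uniform deviation inequality of Douc et al. (2011) gives $\mathbb E|(Q_T-r_T)h(x_s)|^2\le C\|h\|_\infty^2/N$ for all $s\le T$. By (2), the same bound now holds for the genealogical estimate, with a larger constant.

We note that (1) concerns only the realized particles. Consider Gaussian transitions with a bounded mean function and fixed covariance, a Gaussian initial law, equal weights $w_t^i$, and $o_-\le o_t\le o_+$. Then (1) holds with $n=e^{O(1+R)}$ as long as the particles stay in the ball of radius $R$. If the horizon and the number of search points are polynomial in $N$, this is the case with high probability for $R=O(\sqrt{\log N})$, and $N^{1-o(1)}$ lineages survive.

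## 4 A kernel on histories

The island rule adds an error of order $N^{-1/2}$, which would hide any gain from quadrature. We now correlate the islands so that their errors cancel, while keeping every line exact. Condition (1) is replaced by the following assumptions.

**(A1)** We have $0<p(x'|x)\le\beta\,p(x'|z)$ for all $x,z,x'$, and $\omega_t^i\le b/N$. Moreover $N=nK$, where $n\ge32b^2\beta^2$ and $K\ge2$ is a power of two.

**(A2)** $\mathcal H$ is a separable reproducing kernel Hilbert space with kernel $\kappa$, feature map $\Phi$ and $\kappa(x,x)\le1$. We have $\|1\|_{\mathcal H}\le A$ and $\|p(x'|\cdot)\|_{\mathcal H}\le A\inf_xp(x'|x)$ for all $x'$.

The bound on the weights can always be arranged with $b=2$. Given $N_0$ arbitrarily weighted particles, take $N\ge2N_0$, split particle $i$ into $\lceil N\omega^i/2\rceil$ equal copies, and pad with copies of weight zero. This changes neither $Q_T$ nor the number of likelihood evaluations. The fully corrective version of SKH is thus covered.

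### 4.1 The balanced rule

Sort generation $t$ by decreasing weight and cut it into consecutive strata $D_{t,1},\dots,D_{t,n}$ of size $K$. An island now holds one particle from each stratum, that is, a tuple $S\in\prod_mD_{t,m}$. We define
$$\Gamma_t(S):=\bigotimes_{m=1}^n\big(1,\;K\omega_t^{S_m}\Phi(x_t^{S_m})\big)\in(\mathbb R\oplus\mathcal H)^{\otimes n}.$$
Call a probability vector $\nu$ *admissible* if $\nu(i)=\omega_t^ih(x_t^i)$ with $1/\beta\le h\le\beta$ and $\|h\|_{\mathcal H}\le A$. Both $\omega_t$ and the rows of $B_t$ are admissible. The next lemma replaces Pick by a selection that depends smoothly on the candidates.

**Lemma 5 (Smooth exact selection).** *For every admissible $\nu$ there are probability vectors $(\pi_m^\nu(S))_{m\le n}$, given by (4) below, such that:*

1. *if $S$ is uniform and $m$ is drawn from $\pi^\nu(S)$, then $S_m\sim\nu$;*
2. *$\pi_1^\nu(S)\ge\pi_*:=2^{-n}/(4\beta n)$;*
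3. *$\pi_m^\nu(S)=\langle\zeta_m^\nu,\Gamma_t(S)\rangle$ for some $\zeta_m^\nu$ with $\|\zeta_m^\nu\|\le C(n,b,\beta,A)$.*

*If $\nu$ is uniform, then $\pi_m^\nu=1/n$.*

The state $Z$ of an island consists of its tuple $S$ and the lines of its $n$ members. We write $X^1,\dots,X^n$ for their histories. A point $u\in[0,1)^{2n}$ determines the next state $\Psi_t(Z,u)$ as follows. The coordinate $u_m$ selects the new member $S_m'$, namely element number $\lfloor Ku_m\rfloor+1$ of $D_{t,m}$. The coordinate $u_{n+m}$ selects its parent in $S$, by inverting the distribution function of $\pi^{B_{t-1}(S'_m,\cdot)}(S)$. At $t=1$ no parents are chosen.

Let $\rho:=1-\pi_*^n$ and $L:=\lceil\log K/\log(1/\rho)\rceil$, and start all histories from a fixed dummy state $x_0$. Our feature map on island states is
$$\Theta_t(Z):=\Gamma_t(S)\otimes\bigoplus_{m=1}^n\ \bigoplus_{s=\max(1,t-L)}^t\Phi(X_{s-1}^m)\otimes\Phi(X_s^m).\tag{3}$$
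The associated kernel is a product of two terms. The first compares the current members of two islands, which determine who will leave descendants. The second is an additive kernel on the last $O(\log N)$ transitions of their histories.

We balance these features with the Gram–Schmidt walk (Bansal et al., 2018), using the augmentation idea of Harshaw et al. (2019). Balancing kernel features by repeated halving is also the principle of kernel thinning (Dwivedi and Mackey, 2021). Recall that $K$ points of $[0,1)^q$ form a *Latin hypercube* if, in each coordinate, each interval $[l/K,(l+1)/K)$ contains one of them.

**Lemma 6 (Balanced Latin hypercube).** *Let $\bar\Theta_1,\dots,\bar\Theta_K$ map $[0,1)^q$ into the ball of radius $\Lambda$ of a Hilbert space, and be constant on the grid cubes of side $1/K$. There is a random Latin hypercube $U^1,\dots,U^K$, with each $U^k$ uniform, such that for all vectors $\theta$ and all square-integrable functions $e_k$,*
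$$\mathbb V\Big[\sum_k\big(\langle\theta,\bar\Theta_k(U^k)\rangle+e_k(U^k)\big)\Big]\le320\,q\,\Lambda^2\|\theta\|^2\log_2K+160\sum_k\mathbb V[e_k(U^k)].$$

At time $t$, the **balanced rule** applies Lemma 6 with $q=2n$, taking for $\bar\Theta_k$ the average of $u\mapsto\Theta_t(\Psi_t(Z_{t-1}^k,u))$ over each grid cube. It then sets $Z_t^k=\Psi_t(Z_{t-1}^k,U^k)$. By the Latin property, each particle belongs to exactly one island. For the final estimate, we give every island the same total weight:
$$\check r_TF:=\frac1K\sum_{k=1}^K\sum_{m=1}^n\pi_m^{\omega_T}(S_T^k)\,F(X^{k,m}).$$
This equals $\hat r_TF$ when $\omega_T$ is uniform.

### 4.2 Convergence theory

**Theorem 7 (Fast rate for the histories).** *Under (A1) and (A2), the balanced rule is online and exact, and keeps at least $K$ distinct ancestors in generation 1. For all $T$ and $F$,*
$$\mathbb E[\check r_TF]=Q_TF,\qquad\mathbb V[\check r_TF]\le160\,\mathbb V_{Q_T}[F]/K.$$
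*Moreover, if $G=\sum_{s=1}^Tg_s(x_{s-1},x_s)$ with $g_s\in\mathcal H\otimes\mathcal H$, then*
$$\mathbb V[\check r_TG]\le C\,\frac{\log^3N}{N^2}\sum_{s=1}^T\|g_s\|_{\mathcal H\otimes\mathcal H}^2,$$
*where $C$ depends only on $n,b,\beta,A$.*

The power of $N$ cannot be improved for equally weighted histories. To see this, take two independent uniform states at each time, with $N/2$ particles on each. Let $y_1$ give posterior probability $1/2+1/(2N)$ to one state, and let the later observations be uninformative. Any $N$ equally weighted histories miss this probability by at least $1/(2N)$.

It remains to compare $Q_T$ with the posterior. Let $\hat\epsilon_t:=\sup_{\|f\|_{\mathcal H}\le1}|\hat p_tf-\tilde p_tf|$ be the quadrature error that SKH computes at time $t$.

**Theorem 8 (Time-uniform smoothing).** *Let $\mathcal H$ be the Sobolev space of integer order $r>d/2$ on the $d$-dimensional torus, or the space of all functions on a finite set. In addition to (A1) and (A2), suppose that $p(x'|x)$ and $o_t$ are uniformly bounded away from zero, and that $o_t$, $p(x'|\cdot)$ and $p(\cdot|x)$ are uniformly bounded in $\mathcal H$. Then for all $s\le T$ and $g=g(x_{s-1},x_s)\in\mathcal H\otimes\mathcal H$,*
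$$\Big(\mathbb E\,|\check r_Tg-r_Tg|^2\Big)^{1/2}\le C\,\|g\|_{\mathcal H\otimes\mathcal H}\Big(\max_{t\le T}\hat\epsilon_t+\frac{\log^{3/2}N}{N}\Big),$$
*where $C$ does not depend on $s$, $T$ or $K$.*

Any quadrature step with $\hat\epsilon_t=O(1/N)$ thus gives all smoothing marginals to within $O(N^{-1}\log^{3/2}N)$. Such steps exist when $p(x_1)$ is positive and lies in $\mathcal H$. On a finite set, kernel herding has this rate (Bach et al., 2012). On the torus with $r\ge d$, so does a regular grid weighted by $\tilde p_t$, by the $O(N^{-r/d})$ error bound for the trapezoidal rule. In contrast, Proposition 1 shows that tracked histories have an error of order one once $T-s$ is of order $N$.

## 5 Conclusion

Under strong mixing, path degeneracy comes from the way the ancestral lines are coupled, and can be removed at linear cost without altering any single line. A kernel on the recent histories of small islands then recovers nearly the $1/N$ rate.

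The two rules have different status. The island rule is simple to implement, although we have not tested it numerically. The balanced rule runs in time polynomial in $N$ for fixed $n$, but its cost and constants grow very quickly with $n$, so it should be read as showing which rate is attainable. Our results do not cover linear Gaussian dynamics with an unbounded mean function, nor Rao-Blackwellized filters whose weights depend on the histories. Both are left for future work.

---

# Supplementary material

## A Proof for Proposition 1

By (1), we have $B_t(j,i)\ge1/(nN)$. Two lines at distinct particles $j,j'$ therefore merge in one step with probability at least $\sum_iB_t(j,i)B_t(j',i)\ge1/(nN)$. If $j$ and $j'$ are copies of one search point, they merge surely.

Let $W_j$ be the total weight at time $T$ of the descendants of particle $j$ of generation $s+1$. Then $\mathbb E\sum_jW_j^2$ is the probability that two lines, started from independent draws of $\omega_T$, coincide at time $s+1$. They start together with probability at least $1/N$, and then make $T-s-1$ steps. Hence
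$$\mathbb E\sum_jW_j^2\ge1-\big(1-1/(nN)\big)^{T-s}.$$

Each row of $B_s$ dominates $1/n$ times the uniform law, so $h$ has variance at least $v_s(h)/n$ under each row. Given $a_{s+1},\dots,a_{T-1}$, the estimate is a sum of independent terms, one for each class of copies in generation $s+1$. Grouping copies can only increase the sum of squared weights. The conditional variance is thus at least $(v_s(h)/n)\sum_jW_j^2$, and we conclude by taking expectations. ∎

## B Proofs for the island rule

### B.1 Proof for Lemma 2

The output is one of the $Z_l$, and so lies in $S$. Step 3(b) is executed at most $\sum_{k\ge1}2^{-k}=1$ times on average, which gives the cost.

Suppose that $S$ is uniform. Given the values generated so far, a uniformly chosen unused element of $S$ is uniform among the $N-d$ unused elements of $[N]$. Thus $Z_0,\dots,Z_m$ are independent and uniform on $[N]$.

Let $\bar\alpha:=N^{-1}\sum_i\alpha(i)$ and $q:=1-\bar\alpha$. The case $\bar\alpha=0$ is immediate, so assume $\bar\alpha>0$. Step 2 produces a mark with probability $1-q^m$, and the first marked value then has law $\alpha/(N\bar\alpha)$. One execution of step 3(b) returns with probability
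$$\delta=\frac1m\sum_{\ell=0}^{m-1}(q^\ell-q^m)=\frac{1-q^m}{m\bar\alpha}-q^m .$$
The probability $g$ that the loop ends in step 3(a) satisfies $g=\frac12+\frac12(1-\delta)g$. Therefore
$$g=\frac1{1+\delta}=\frac{m\bar\alpha}{(1-q^m)(1+m\bar\alpha)}.$$
The first marked value is thus returned with probability $m\bar\alpha/(1+m\bar\alpha)$. Otherwise the output is $Z_0$, which is independent of this decision. The probability of returning $i$ is
$$\frac{m\bar\alpha}{1+m\bar\alpha}\cdot\frac{\alpha(i)}{N\bar\alpha}+\frac1{1+m\bar\alpha}\cdot\frac1N=\frac{1+m\alpha(i)}{N(1+m\bar\alpha)}.\qquad∎$$

### B.2 Proof for Theorem 3

A line never changes its island label, which gives claim 2. Claim 4 follows from Lemma 2.

**Exactness.** Attach to each pair $(t,j)$ the independent randomness used to choose $a_t(j)$. Fix $k$ and indices $i_{1:T}$. The event that $i_T\in S_T^k$ and that its line is $i_{1:T}$ is the intersection of $\{i_T\in S_T^k\}$ with the events
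$$\big\{\mathrm{Pick}(\alpha_t^{i_{t+1}},S_t^k)=i_t\big\},\qquad t<T.$$
These events are independent. By Lemma 2, their intersection has probability $K^{-1}\prod_{t<T}B_t(i_{t+1},i_t)$. Summing over $k$ proves claim 1.

**Variance.** Let
$$f_j:=\omega_T^j\big(F(X^j)-\mathbb EF(X^j)\big),\qquad Y_k:=\sum_{j\in S_T^k}f_j .$$
Then $\hat r_TF-Q_TF=\sum_kY_k$. The $Y_k$ are exchangeable, and hence centered. By the Cauchy–Schwarz inequality,
$$K\,\mathbb EY_1^2=\mathbb E\sum_kY_k^2\le n\sum_j\mathbb Ef_j^2 .$$

Given all the partitions, different islands use disjoint calls to Pick, so the $Y_k$ are conditionally independent. Their conditional means are $\psi(S_1^k,\dots,S_T^k)$ for one centered function $\psi$, with $\|\psi\|_2^2\le\mathbb EY_1^2$. Consequently
$$\mathbb E[Y_1Y_2]=\langle\psi,P^{\otimes T}\psi\rangle,$$
where $P$ is the Markov operator that moves an $n$-subset of $[N]$ to a uniformly chosen disjoint $n$-subset, and inner products refer to the uniform law.

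The operator $P$ is the random walk on the Kneser graph. It has an orthogonal eigenspace decomposition indexed by $l=0,\dots,n$, where $l=0$ corresponds to the constants, with eigenvalues (Godsil and Royle, 2001, Section 9.4)
$$\lambda_l=(-1)^l\binom{N-n-l}{n-l}\Big/\binom{N-n}{n}=(-1)^l\prod_{i=0}^{l-1}\frac{n-i}{N-n-i}.$$
Each factor in the product is at most $1/(K-1)$. An eigenvalue of $P^{\otimes T}$ with total index $l=l_1+\dots+l_T$ therefore has sign $(-1)^l$ and modulus at most $(K-1)^{-l}$. On centered functions we have $l\ge1$, so a positive eigenvalue requires $l\ge2$. It follows that $\mathbb E[Y_1Y_2]\le(K-1)^{-2}\,\mathbb EY_1^2$, whatever the value of $T$. Hence
$$\mathbb V[\hat r_TF]\le K\Big(1+\frac1{K-1}\Big)\mathbb EY_1^2\le\frac{nK}{K-1}\sum_j\mathbb Ef_j^2 .$$
The second inequality in (2) follows from $\sum_j\omega_T^j\,\mathbb V[F(X^j)]\le\mathbb V_{Q_T}[F]$. ∎

## C Proof for Theorem 4

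Let the hidden states be independent and uniform on $[N]$. Take $o_t\propto(n,1,\dots,1)$ for $t<T$, and $o_T$ constant. The filter puts one particle of weight $w_t^i=1/N$ on each state, so that $\hat p_t=\tilde p_t$. Condition (1) holds and $\omega_T$ is uniform. Every row of every $B_t$, $t<T$, equals the same vector $\nu$, with
$$\nu(1)=\frac n{N+n-1}>\frac1{K+1}.$$

Let $s=\lfloor T/2\rfloor$. Under an exact rule, the states of any one line at times $s,\dots,T-1$ are independent with law $\nu$. Apply the law of large numbers and a union bound over the $N$ lines. With probability tending to one, every line spends more than a fraction $1/(K+1)$ of these times in state 1.

Lines with distinct ancestors at time $s$ occupy distinct states at all these times. On the above event there are thus at most $K$ ancestors at time $s$, and hence also at time 1. This proves claim 1.

For $z\in[N]^s$, let $\hat r(z)$ and $Q(z)$ be the masses that $\hat r_T$ and $Q_T$ give to paths starting with $z$. Take independent uniform signs $\sigma(z)$, and let $F_\sigma:=\sigma(x_{1:s})$. Averaging over the signs gives
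$$\mathbb E_\sigma\mathbb V[\hat r_TF_\sigma]=\sum_z\mathbb V[\hat r(z)]=\mathbb E\sum_z\hat r(z)^2-\sum_zQ(z)^2 .$$
With probability tending to one, $\hat r$ has at most $K$ atoms, and then $\sum_z\hat r(z)^2\ge1/K$. Also $\sum_zQ(z)^2\le\nu(1)^s\to0$. Some choice of signs therefore gives variance at least $1/K-o(1)$. The remaining inequality holds because $\omega_T^j=1/N$ and $|F_\sigma|=1$. ∎

## D Proofs for the balanced rule

### D.1 Proof for Lemma 5

We omit the index $t$. Let $n_0:=\lfloor n/(2b)\rfloor\ge n/(4b)$. The first $n_0$ strata have total weight at most $n_0Kb/N\le1/2$. Some remaining particle thus has weight at least $1/(2N)$, and so does every particle in these strata.

Set $\tau_m:=1/(4\beta n)$ for $m\le n_0$, and $\tau_m:=0$ otherwise. Then $\tau:=\sum_m\tau_m\ge1/(16b\beta)$. For $i\in D_m$, admissibility and (A1) give
$$2\tau_m\le K\nu(i)\le b\beta/n\le\tau/2 .$$
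The same bounds hold for $\nu_m:=\nu(D_m)$, which is the average of $K\nu(i)$ over $D_m$.

Define $R_1:=1$ and $R_{m+1}:=R_m-\nu_m+\tau_m$. This sequence is nonincreasing and ends at $R_{n+1}=\tau$. Let
$$\xi_m:=\frac{R_m-K\nu(S_m)}{R_m-\nu_m},\qquad M_m:=\prod_{l<m}\xi_l .$$
The numerator and denominator of $\xi_m$ both lie in $[R_m/2,R_m]$, so $\xi_m\in[1/2,2]$. We set
$$\pi_m^\nu(S):=M_m\big(K\nu(S_m)-\tau_m\xi_m\big)+\tau_mM_{n+1}.\tag{4}$$

Both terms are nonnegative, and $\pi_1^\nu\ge\tau_12^{-n}$, which is claim 2. Since $K\nu(S_m)-\tau_m\xi_m=R_m-R_{m+1}\xi_m$, the first term equals $R_mM_m-R_{m+1}M_{m+1}$. These terms sum to $1-\tau M_{n+1}$, so $\sum_m\pi_m^\nu=1$.

If $S$ is uniform, the $\xi_l$ are independent with mean one. Hence $\mathbb E[\pi_m^\nu(S)\mid S_m]=K\nu(S_m)$, which is claim 1.

Finally, both $\xi_m$ and $K\nu(S_m)$ are affine functions of $\langle h,K\omega^{S_m}\Phi(x^{S_m})\rangle$, with coefficients bounded by $2/\tau$. Each term of (4) is a product containing one such affine function for each stratum, possibly a constant one. This gives claim 3. For uniform $\nu$, all $\xi_m$ equal 1 and (4) equals $1/n$. ∎

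### D.2 Proof for Lemma 6

We use Theorem 1.3 of Bansal et al. (2018), started from the origin. Given finitely many vectors $z_c$ of norm at most one, a polynomial-time algorithm produces signs $\varepsilon_c$ such that
$$\mathbb E\exp\Big\langle y,\sum_c\varepsilon_cz_c\Big\rangle\le\exp(20\|y\|^2)\qquad\text{for all }y.$$
In particular, this inner product has mean zero and variance at most $40\|y\|^2$.

Given vectors $v_c$ with $\|v_c\|\le2\Lambda$, apply this to $z_c=2^{-1/2}(\mathbf e_c,v_c/(2\Lambda))$, where the $\mathbf e_c$ are the standard basis vectors. We get $\mathbb E\varepsilon_c=0$ and, for all $\theta$ and all real numbers $\eta_c$,
$$\mathbb E\Big(\sum_c\varepsilon_c\big(\langle\theta,v_c\rangle+\eta_c\big)\Big)^2\le320\Lambda^2\|\theta\|^2+80\sum_c\eta_c^2.\tag{5}$$

We generate the first $\log_2K$ binary digits of each coordinate of the $U^k$, one digit position per round. This takes $q\log_2K$ rounds. In the round for digit $l$ of a coordinate, the points sharing their first $l-1$ digits in that coordinate form classes of even size $K/2^{l-1}$. We pair the points within each class. A sign $\varepsilon_c$ decides which member of pair $c$ receives digit 0 and which receives digit 1. This produces a Latin hypercube. After the last round, each point is placed uniformly in its grid cube, independently of the others.

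Before a round, each point $k$ is confined to a box, and the round sends it to one half of this box. For a function $f$, let $d_k(f)$ be half the difference between the averages of $f$ over the halves corresponding to $\varepsilon_c=1$ and $\varepsilon_c=-1$. We choose the signs as above with $v_c:=\sum_{k\in c}d_k(\bar\Theta_k)$. This choice does not depend on $\theta$ or on the $e_k$.

Each sign is fair given all earlier rounds. Thus each $U^k$ is uniform, and the average of $f$ over the current box of point $k$ is a martingale with increments $\varepsilon_cd_k(f)$. The martingale increment of the sum in the lemma is the expression in (5), with $\eta_c=\sum_{k\in c}d_k(e_k)$. We have $\sum_c\eta_c^2\le2\sum_kd_k(e_k)^2$. The final placement contributes $\sum_k\mathbb E\,\mathbb V[e_k(U^k)\mid\text{cube}]$ to the variance. We conclude by summing the variances of the increments and using
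$$\mathbb V[e_k(U^k)]=\sum_{\text{rounds}}\mathbb E\,d_k(e_k)^2+\mathbb E\,\mathbb V[e_k(U^k)\mid\text{cube}].\qquad∎$$

### D.3 Proof for Theorem 7

Below, $C$ denotes constants depending only on $n,b,\beta,A$. Let $\mathcal F_t$ be generated by all the randomness of the rule up to time $t$, and let $U_t^k$ be the point used by island $k$ at time $t$.

**The law of one island.** Given $\mathcal F_{t-1}$, each $U_t^k$ is uniform. For fixed $k$, all coordinates of $U_1^k,U_2^k,\dots$ are therefore independent, and $(Z_t^k)_t$ is a Markov chain with respect to $(\mathcal F_t)$ whose transitions do not depend on $k$. The exactness argument of Appendix B.2 uses only the law of one island, so it applies with Lemma 5 in place of Lemma 2. Lines stay in their islands, which gives the number of ancestors.

For one island, draw an index $J_T$ from $S_T$ using $\pi^{\omega_T}(S_T)$, and let $J_{1:T}$ be its line. By Lemma 5, the corresponding path has law $Q_T$. The variable
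$$Y(Z_T):=\sum_m\pi_m^{\omega_T}(S_T)F(X^m)$$
is the conditional mean of $F$ along this path given $Z_T$. Hence $\mathbb EY=Q_TF$ and $\mathbb V[Y]\le\mathbb V_{Q_T}[F]$.

**General functionals.** Let $V_t(Z):=\mathbb E[Y(Z_T)\mid Z_t=Z]$. Then $\sum_kV_t(Z_t^k)$ is a martingale ending at $K\check r_TF$, so
$$K^2\,\mathbb V[\check r_TF]=\sum_{t=1}^T\mathbb E\,\mathbb V\Big[\sum_kV_t(Z_t^k)\Bigm|\mathcal F_{t-1}\Big].\tag{6}$$
Lemma 6 with $\theta=0$ bounds the right-hand side by
$$160\sum_k\sum_t\mathbb E\,\mathbb V[V_t(Z_t^k)\mid\mathcal F_{t-1}]=160K\,\mathbb V[Y].$$
This proves the first variance bound.

**Additive functionals.** Now take $F=G$. The indices $J_{t+1:T}$ depend only on the tuples $S_{t+1},\dots,S_T$ and on the variables used to select from these tuples. They are independent of $Z_t$ and of the variables used to select from $S_t$. Writing $\gamma_{t+1}$ for the law of $J_{t+1}$, we obtain
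$$V_t(Z)=\text{const}+\sum_j\gamma_{t+1}(j)\sum_m\pi_m^{B_t(j,\cdot)}(S)\Big[\sum_{s\le t}g_s(X_{s-1}^m,X_s^m)+g_{t+1}(X_t^m,x_{t+1}^j)\Big].\tag{7}$$
For $t=T$, this holds with a single index $j$, with $B_T(j,\cdot):=\omega_T$ and $g_{T+1}:=0$. We split (7) into recent and old terms.

*Recent terms.* By claim 3 of Lemma 5, the terms with $s\ge t-L$, together with the term in $g_{t+1}$, sum to $\langle\theta_t,\Theta_t(Z)\rangle$. The block $(m,s)$ of $\theta_t$ is
$$\sum_j\gamma_{t+1}(j)\;\zeta_m^{B_t(j,\cdot)}\otimes\Big(g_s+\mathbf 1_{\{s=t\}}\;1\otimes g_{t+1}(\cdot,x_{t+1}^j)\Big).$$
With $g_s:=0$ for $s<1$, it follows that
$$\|\theta_t\|^2\le C\sum_{s=t-L}^{t+1}\|g_s\|^2.\tag{8}$$
The vector $\theta_t$ is the same for all islands. It depends on future observations, but the rule does not need to know it.

Since $K\omega_t^i\le1$, we have $\|\Theta_t\|^2\le\Lambda^2:=2^nn(L+1)$. The new tuple is constant on each grid cube. Given this tuple, each of the $n$ parent choices has at most $n-1$ breakpoints. The cubes on which $\Psi_t(Z_{t-1}^k,\cdot)$ is not constant thus have total volume at most $n^2/K$. Therefore
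$$\mathbb E\big[\langle\theta_t,\Theta_t(Z_t^k)-\bar\Theta_k(U_t^k)\rangle^2\bigm|\mathcal F_{t-1}\big]\le4n^2\Lambda^2\|\theta_t\|^2/K.\tag{9}$$

*Old terms.* For $s<t-L$, the term of (7) in $g_s$ is a convex combination of the values of $g_s$ on the $n$ histories of $Z_{t-1}^k$. Subtract its value on the first of these histories, which is $\mathcal F_{t-1}$-measurable. Let $O_t^k$ be the sum of the resulting differences over $s<t-L$. Since $\|g_s\|_\infty\le\|g_s\|$,
$$|O_t^k|\le2\sum_{s<t-L}\|g_s\|\,\Delta_{s,t-1}^k,$$
where $\Delta_{s,t-1}^k$ is the indicator that the members of $Z_{t-1}^k$ have more than one ancestor at time $s$.

At each step, all $n$ new members choose the first old member as their parent with conditional probability at least $\pi_*^n$. Hence $\mathbb E\Delta_{s,t-1}^k\le\rho^{t-1-s}$. Minkowski's inequality and Young's convolution inequality give
$$\sum_t\mathbb E(O_t^k)^2\le4\sum_t\Big(\sum_{s<t-L}\|g_s\|\rho^{(t-1-s)/2}\Big)^2\le\frac{4\rho^L}{(1-\sqrt\rho)^2}\sum_s\|g_s\|^2.\tag{10}$$

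*Combining the terms.* Apply Lemma 6 to each term of (6), with $\theta=\theta_t$ and $e_k=\langle\theta_t,\Theta_t-\bar\Theta_k\rangle+O_t^k$. By (8), (9) and (10),
$$K^2\,\mathbb V[\check r_TG]\le C\big((L+2)^2\log_2K+K\rho^L\big)\sum_s\|g_s\|^2 .$$
As $K\rho^L\le1$, $L\le C\log N$ and $K=N/n$, this is the claimed bound. ∎

## E Proof for Theorem 8

By Theorem 7, it suffices to show that $|Q_Tg-r_Tg|\le C\|g\|\max_t\hat\epsilon_t$. We use the standard telescoping argument for Feynman–Kac models, keeping track of norms in $\mathcal H$. We need two classical properties of these spaces: $\|fh\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|h\|_{\mathcal H}$, and $\|1/h\|_{\mathcal H}$ is bounded in terms of $\|h\|_{\mathcal H}$ and $\inf h>0$. The assumptions also give $0<p_-\le p\le p_+<\infty$.

**Forward and backward kernels.** Define $\ell_T:=o_T$ and, going backward,
$$\lambda_{t+1}(dx')\propto\ell_{t+1}(x')\,dx',\qquad\ell_t(x):=o_t(x)\int p(x'|x)\,\lambda_{t+1}(dx'),$$
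where $\lambda_{t+1}$ is a probability measure. Then $\|\ell_t\|_{\mathcal H}\le C$ and $\ell_t\ge1/C$. Consider the Markov kernels
$$\mathsf M_t(x,dx')\propto p(x'|x)\,\lambda_{t+1}(dx'),\qquad\mathsf B_t(x',dx)\propto p(x'|x)\sum_i\omega_t^i\delta_{x_t^i}(dx).$$
Each has the form $\mathsf K(x,dz)=k(x,z)\lambda(dz)/\int k(x,\cdot)\,d\lambda$, where $\lambda$ is a probability measure, $p_-\le k\le p_+$ and $\|k(\cdot,z)\|_{\mathcal H}\le C$. Let $\varrho:=1-p_-/(2p_+)$. Doeblin's argument and the two properties of $\mathcal H$ give
$$\operatorname{osc}(\mathsf K\phi)\le\varrho\operatorname{osc}(\phi),\qquad\Big\|\int\mathsf K(\cdot,dz)\,f(\cdot,z)\Big\|_{\mathcal H}\le C\sup_z\|f(\cdot,z)\|_{\mathcal H}.\tag{11}$$
In particular, $\|\mathsf K\phi-c\|_{\mathcal H}\le C\operatorname{osc}(\phi)$ for every $c\in[\inf\phi,\sup\phi]$.

**Telescoping.** For a probability measure $\eta$, define a law $\mathbb L_t[\eta]$ on paths as follows. Draw $x_t$ from the law proportional to $\ell_t\eta$, then extend it backward with the kernels $\mathsf B$ and forward with the kernels $\mathsf M$. We have $\mathbb L_1[\tilde p_1]=r_T$ and $\mathbb L_T[\hat p_T]=Q_T$. Moreover $\mathbb L_t[\hat p_t]=\mathbb L_{t+1}[\tilde p_{t+1}]$, because under both laws the pair $(x_t,x_{t+1})$ has distribution proportional to
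$$\sum_i\omega_t^i\delta_{x_t^i}(dx)\,p(x'|x)\,\ell_{t+1}(x')\,dx',$$
and the extensions agree.

Let $\varphi_t(x)$ be the mean of $g$ under $\mathbb L_t[\delta_x]$, and let $c_t:=\mathbb L_t[\tilde p_t]g$. Since $\tilde p_t\big(\ell_t(\varphi_t-c_t)\big)=0$, we obtain
$$Q_Tg-r_Tg=\sum_{t=1}^T\frac{(\hat p_t-\tilde p_t)\big(\ell_t(\varphi_t-c_t)\big)}{\hat p_t(\ell_t)}.$$

**Bounding the terms.** For $t\in\{s-1,s\}$, the second inequality in (11) gives $\|\varphi_t-c_t\|_{\mathcal H}\le C\|g\|$. (When $s=1$, we simply have $\varphi_1=g(x_0,\cdot)$.) For $t>s$ we have $\varphi_t=\mathsf B_{t-1}\varphi_{t-1}$, and for $t<s-1$ we have $\varphi_t=\mathsf M_t\varphi_{t+1}$. As $c_t$ is an average of $\varphi_t$, (11) yields
$$\|\varphi_t-c_t\|_{\mathcal H}\le C\varrho^{|t-s|}\|g\|\qquad\text{for all }t.$$
We conclude that
$$|Q_Tg-r_Tg|\le C\|g\|\sum_{t=1}^T\varrho^{|t-s|}\hat\epsilon_t\le C\|g\|\max_{t\le T}\hat\epsilon_t.\qquad∎$$
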